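# Neural Tangent Classification without Error Needs Width $d/\gamma^2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** If the Neural Tangent Kernel (NTK) separates a distribution on the sphere in $\mathbb R^d$ with margin $\gamma$, then sampling $O(\gamma^{-2}\min\{d,\log(1/\varepsilon)\})$ neurons gives a two-layer ReLU network with error at most $\varepsilon$. We ask whether learned neurons can do better, and show that in the worst case they cannot. We first prove that fitting $n\ge\gamma^{-5}$ points requires width $\Omega(\gamma^{-2}\log n)$ for arbitrary weights, which matches the best guarantee for gradient descent. Our main result is that zero error requires width $\tilde\Omega(d/\gamma^2)$. It holds for every small margin that is at least inverse polynomial in $d$, and for all networks whose weights exceed their average output by at most a polynomial factor. The same argument shows that random constructions are nearly optimal for Fourier features and for embedding $\ell_2^d$ into $\ell_1^m$.

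## 1 Introduction

The Neural Tangent Kernel describes the training of infinitely wide networks (Jacot et al., 2018). For classification, its guarantees are expressed through the margin $\gamma$ with which the kernel separates the data. To apply them to a real network, one needs to know how many neurons can stand in for the infinite layer.

The usual answer comes from sampling. At a fixed input, an average of $m$ random neurons is within about $m^{-1/2}$ of its mean. Covering $n$ inputs therefore takes width $\gamma^{-2}\log n$, and covering the whole sphere takes width $d/\gamma^2$. The factors $\log n$ and $d$ come from union bounds, so it is natural to expect that well chosen neurons avoid them.

We show that both factors are necessary. Our hard instances consist of a few thin concentric shells with alternating labels. We proceed in two steps. With two shells, a network has to estimate a Euclidean norm from $m$ linear measurements, and a testing argument gives the exact dependence on $n$. That argument gives nothing once $m\ge d$, because the first layer can then retain the entire input. We therefore add more shells, and show that they force a high-order derivative of the smoothed network to have large rank.

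**Related Work.** Nitanda et al. (2019) analyze gradient descent under the NTK margin for smooth activations. Ji and Telgarsky (2020) treat ReLU networks and show that width $\tilde O(\gamma^{-8})$ suffices. Chen et al. (2021) and Li et al. (2025) study deep networks under related assumptions. Closest to our work, Munteanu et al. (2022) reduce the width to $O(\gamma^{-2}\log n)$ with a coupled initialization. They prove a lower bound of $\Omega(\gamma^{-1})$ for arbitrary networks, and leave the gap open.

Sampling bounds of order $\sqrt{d/m}$ in the uniform norm go back to Barron (1992) and Yukich et al. (1995). Radial functions are the standard hard examples for two-layer networks (Eldan and Shamir, 2016; Safran and Shamir, 2017; Safran et al., 2019), and we take the idea of using shells from this literature. Those works separate depths and do not track the NTK margin. Our warm-up adapts the lower bounds for norm estimation from linear sketches (Kane et al., 2011; Jayram and Woodruff, 2013).

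Our main proof builds on two classical ideas. One is the rank obstruction to writing $\|x\|^{2\ell}$ as a short sum of powers of linear forms (Reznick, 1992). The other is to test a multilinear form on random vectors in all arguments but one (Bohnenblust and Hille, 1931; Khot and Naor, 2008).

**Contributions.** We establish the following.

- Error $\varepsilon$ requires width $\tilde\Omega(k/\gamma^2)$, where $k=\min\{d,\log(1/\varepsilon)\}$, whenever $\gamma\ge 1/\mathrm{poly}(k)$. The size of the weights enters only through a logarithm. To our knowledge, this is the first lower bound in which the dimension multiplies $\gamma^{-2}$. (Theorem 4.1)
- With no condition on the weights, the worst-case width for $n\ge\gamma^{-5}$ points is $\Theta(\gamma^{-2}\log n)$. This closes the gap of Munteanu et al. (2022) up to a constant factor. (Theorem 3.2)
- Uniformly approximating the Euclidean norm or the Gaussian kernel within $\varepsilon\ge1/\mathrm{poly}(d)$ takes $\tilde\Omega(d/\varepsilon^2)$ ridge functions of polynomial size. (Theorem 5.1)

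The tilde hides powers of the logarithm of $k$ or $d$.

## 2 Problem Statement

Let $P$ be a distribution of pairs $(x,y)\in\mathbb S^{d-1}\times\{\pm1\}$. As in Ji and Telgarsky (2020) and Munteanu et al. (2022), a *network of width $m$* is a function
$$f(x)=\sum_{s=1}^m a_s\,\sigma(\langle w_s,x\rangle),\qquad \sigma(t)=\max\{t,0\}.$$
We allow arbitrary $a_s\in\mathbb R$ and $w_s\in\mathbb R^d$, so our lower bounds do not depend on the training algorithm. The *error* of $f$ is $P(yf(x)\le0)$. We say that $f$ *fits* a finite set if $yf(x)>0$ at each of its points.

The *condition number* of $f$ compares its weights with its average output,
$$\kappa(f)=\frac{\sum_s|a_s|\,\|w_s\|}{\mathbb E_P|f(x)|}\ \ge 1.$$

### 2.1 The NTK Margin

For a measurable map $v:\mathbb R^d\to\mathbb R^d$, the infinite-width tangent model is
$$g_v(x)=\mathbb E_{w\sim\mathcal N(0,I_d)}\big[\langle v(w),x\rangle\,\mathbf 1\{\langle w,x\rangle>0\}\big].$$

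**Definition 2.1** (Ji and Telgarsky, 2020). A distribution has *NTK margin $\gamma$* if there is a map $v$ with $\sup_w\|v(w)\|\le1$ such that $y\,g_v(x)\ge\gamma$ almost surely. A finite set has NTK margin $\gamma$ if its uniform distribution does.

Padding the inputs with zeros preserves the margin. Restricting a network to the original coordinates increases neither its width nor its condition number. A lower bound in one dimension thus carries over to all larger dimensions.

### 2.2 The Sampling Bound

Our benchmark is the following standard upper bound. Appendix A gives a proof for completeness.

**Proposition 2.2.** *Let $P$ have NTK margin $\gamma$, and let $\varepsilon\in[0,1/2]$. Then some network of width $O(\gamma^{-2}\min\{d,\log(1/\varepsilon)\})$ has error at most $\varepsilon$ and condition number at most $68\sqrt d/\gamma^2$.*

## 3 Warm-up: Two Shells and the Factor $\log n$

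### 3.1 Alternating Shells

For $u\in\mathbb R^D$, define
$$r(u)=\frac{\|u\|^2}{D},\qquad x(u)=\frac{(1,\;u/\sqrt D)}{\sqrt{1+r(u)}}\in\mathbb S^{D}.$$
Given an integer $\ell\ge1$ and a spacing $\delta>0$, consider the shells
$$U_i=\{u:\ |r(u)-1-i\delta|\le\delta/4\},\qquad i=0,\dots,\ell.$$
Draw $i$ uniformly, draw $u$ from $\mathcal N(0,(1+i\delta)I_D)$ conditioned on $U_i$, and set $y=(-1)^i$. We write $Q_{\ell,\delta}$ for the law of $(u,y)$ and $P_{\ell,\delta}$ for the law of $(x(u),y)$. The margin of this distribution does not depend on the dimension.

**Lemma 3.1.** *For every $\ell\ge1$ there are $c_\ell,\delta_\ell\in(0,1)$ such that $P_{\ell,\delta}$ has NTK margin $c_\ell\delta^\ell$ for all $D$ and all $\delta\le\delta_\ell$.*

Write $w_s=(w_{s,1},w_s')$. By homogeneity,
$$\sqrt{1+r(u)}\;f(x(u))=\sum_{s=1}^m a_s\,\sigma\big(w_{s,1}+\langle w_s',u\rangle/\sqrt D\big).\tag{1}$$
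The right side is a general network with biases, applied to the bounded input $u/\sqrt D$. Our lower bounds therefore also cover networks with biases on bounded inputs. They do not cover biases combined with inputs of norm exactly one, where these instances become easy.

### 3.2 Width Bounds

**Theorem 3.2.** *There are absolute constants $c,C,\gamma_0>0$ such that the following hold for all $0<\gamma\le\gamma_0$.*

*(a) Let $0<\varepsilon\le1/64$ and $d\ge C\gamma^{-2}\log(1/\varepsilon)$. There is a distribution with NTK margin $\gamma$ on which every network with error at most $\varepsilon$ has width at least $c\gamma^{-2}\log(1/\varepsilon)$.*

*(b) Let $n\ge\gamma^{-5}$ and $d\ge C\gamma^{-2}\log n$. There is a set of $n$ points with NTK margin $\gamma$ such that every network fitting it has width at least $c\gamma^{-2}\log n$.*

**Proof Idea.** Take $\ell=1$. By (1), the network sees only an $m$-dimensional projection of $u$. It must use this projection to distinguish two Gaussians whose variances differ by $\Theta(\gamma)$. Any such test fails with probability at least $\frac14e^{-O(m\gamma^2)}$. Appendix B gives the complete proof.

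Munteanu et al. (2022) show that gradient descent fits every such set at width $O(\gamma^{-2}\log n)$. Part (b) shows that no algorithm can improve on this by more than a constant factor.

## 4 Main Result: The Width of Classification without Error

Theorem 3.2 requires the dimension to exceed the width. We now turn to networks that are much wider than their input.

**Theorem 4.1.** *For every $A>0$ there are $C,\gamma_0>0$ with the following property. Let $\varepsilon\in[0,1/2]$ and $k=\min\{d,\log(1/\varepsilon)\}$, and suppose $k^{-A}\le\gamma\le\gamma_0$. Then there is a distribution on $\mathbb S^{d-1}\times\{\pm1\}$ with NTK margin $\gamma$ on which every network $f$ with error at most $\varepsilon$ has width*
$$m\ \ge\ \frac{k}{\gamma^2\,\log^C\big(k\,\kappa(f)\big)}.$$

The proof does not use the shape of the activation. Call $F:\mathbb R^D\to\mathbb R$ an *$(m,\ell)$-ridge sum* if
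$$F(u)=\sum_{s=1}^m h_s(\langle\theta_s,u\rangle)+q(r(u)),$$
where

- the $\theta_s$ are unit vectors;
- the $h_s$ are measurable, with $|h_s(t)|\le b_s(1+|t|)$ and $\sum_s b_s\le1$;
- $q$ is a polynomial of degree less than $\ell$ with coefficients in $[-1,1]$.

The polynomial $q$ is needed only in Section 5. Theorem 4.1 follows from Lemma 3.1 and the next proposition.

**Proposition 4.2.** *For every $\ell\ge2$ there is a constant $C$ with the following property. Let $D^{-1/4}\le\delta\le1/(8\ell)$ and $\mu\in(0,1]$. Suppose that, under $Q_{\ell,\delta}$, an $(m,\ell)$-ridge sum $F$ satisfies*
$$\Pr(yF(u)<0)\le e^{-3D},\qquad \mathbb E|F(u)|\ge\mu.$$
*Then $m\ge D\,\delta^{-2\ell}/\log^C(D/\mu)$.*

**Proof Idea.** We ignore logarithmic factors here. Smooth $F$ with Gaussian noise, and view the result as a function of the center of the noise and of the overall squared radius. Find a center near which this function has size $M$. It changes sign $\ell$ times within an interval of length $\ell\delta$, so its $\ell$-th radial derivative is of order at least $M\delta^{-\ell}$.

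The spatial derivative of order $2\ell$ is a sum of $m$ rank-one tensors. It also equals an isotropic tensor, which carries the large radial derivative, plus a remainder. The isotropic tensor has full rank, so the remainder must have Frobenius norm at least $M\delta^{-\ell}/\sqrt m$.

Accuracy on typical inputs would bound this norm by $M$. Accuracy around shifted centers gives the stronger bound $M/\sqrt D$ on a subspace of half the dimension. Comparing the two estimates yields $m\ge D\delta^{-2\ell}$. Appendix C gives the complete proof.

**Comparison with Prior Work.** Munteanu et al. (2022) prove three lower bounds. They obtain $\Omega(\gamma^{-1})$ for arbitrary networks, $\Omega(\gamma^{-1}\log n)$ for the tangent features at a random initialization, and $\Omega(\gamma^{-2}\log n)$ for one particular sampled separator. All three use planar data.

Two common techniques do not yield the factor $d$. Counting labelings is limited by the fact that only $O(\gamma^{-2})$ points can be shattered with margin $\gamma$. Mean-square arguments are limited by the fact that $O(\gamma^{-2})$ sampled neurons approximate $g_v$ within $\gamma$ in $L_2(P)$, in every dimension.

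Taking $\varepsilon=0$ in Proposition 2.2 and Theorem 4.1 gives the following conclusion.

**Corollary 4.3.** *Fix $A>0$ and $B\ge2A+1$, and let $\gamma\ge d^{-A}$ be sufficiently small. Among networks with condition number at most $d^B$, the worst-case width needed for zero error under NTK margin $\gamma$ is $\tilde\Theta(d/\gamma^2)$.*

## 5 Extensions to Uniform Approximation

Subtracting a polynomial interpolant from a smooth radial function leaves a function that alternates in sign on thin shells. Proposition 4.2 therefore also limits uniform approximation.

**Theorem 5.1.** *Let $\varphi$ be smooth on $[1/2,2]$, with $\varphi^{(\ell)}(1)\ne0$ for infinitely many $\ell$. For every $A>0$ there are $C,\varepsilon_0>0$ such that the following holds for $d^{-A}\le\varepsilon\le\varepsilon_0$ and $B\ge1$. Let $\theta_s\in\mathbb S^{d-1}$, and let $h_s$ be measurable with $|h_s(t)|\le b_s(1+|t|)$ and $\sum_sb_s\le B$. If*
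$$\Big|\sum_{s=1}^m h_s(\langle\theta_s,x\rangle)-\varphi(\|x\|^2)\Big|\le\varepsilon\qquad\text{whenever }\ \tfrac12\le\|x\|^2\le2,$$
*then $m\ge d\,\varepsilon^{-2}/\log^C(dB)$.*

In two well-studied cases, the bound on the weights holds automatically.

**Corollary 5.2.** *For every $A>0$ there are $C,\varepsilon_0>0$ such that, for $d^{-A}\le\varepsilon\le\varepsilon_0$, each of the following implies $m\ge d\,\varepsilon^{-2}/\log^Cd$.*

*(a) There are weights $a_s\ge0$ and frequencies $\omega_s\in\mathbb R^d$ with $\big|\sum_{s\le m}a_s\cos\langle\omega_s,x\rangle-e^{-\|x\|^2/2}\big|\le\varepsilon$ for all $\|x\|\le2$.*

*(b) There is a matrix $W\in\mathbb R^{m\times d}$ with $(1-\varepsilon)\|x\|\le\|Wx\|_1\le(1+\varepsilon)\|x\|$ for all $x$.*

Random Fourier features achieve (a) with $m=O(d\varepsilon^{-2}\log(d/\varepsilon))$ (Rahimi and Recht, 2007). In this range of accuracies, deterministic quadrature rules with nonnegative weights (Dao et al., 2017) can thus save only logarithmic factors.

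Gaussian matrices achieve (b) with $m=O(d\varepsilon^{-2})$ (Gordon, 1985). Bourgain et al. (1989) prove a lower bound of order $\varepsilon^{-2(d-1)/(d+2)}$ for fixed $d$. We are not aware of an earlier lower bound for the Euclidean norm that contains the product $d\varepsilon^{-2}$. The proofs are in Appendix D.

## 6 Conclusion

We studied how wide a two-layer ReLU network must be to classify data that its tangent kernel separates. For $n\ge\gamma^{-5}$ points, the worst-case width is $\Theta(\gamma^{-2}\log n)$. For zero error on a distribution, it is $\tilde\Theta(d/\gamma^2)$ when the margin is at least inverse polynomial in $d$ and the condition number is polynomial. In both cases, learning the neurons gives essentially no worst-case saving over sampling them. We do not know whether the logarithmic factors in Theorem 4.1, including its dependence on the condition number, can be removed.

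# Supplementary Material

## A Preliminaries

Throughout, $Y\sim\mathcal N(0,I_D)$. We use the following standard facts.

- **(F1)** For $0<t<1$, $\Pr(|r(Y)-1|\ge t)\le2e^{-Dt^2/8}$ (Wainwright, 2019, Chapter 2).
- **(F2)** If $Z$ is a polynomial of degree at most $j$ in Gaussian variables, then $\|Z\|_{L_z}\le z^{j/2}\|Z\|_{L_2}$ for all $z\ge2$ (Janson, 1997, Chapter 5).
- **(F3)** A real polynomial $\pi$ of degree at most $N$ satisfies $\max_{[-1,1]}|\pi'|\le N^2\max_{[-1,1]}|\pi|$. This is A. Markov's inequality.
- **(F4)** For a class of $[-1,1]$-valued functions of pseudo-dimension $V$, the expected uniform deviation between means and $n$-sample averages is $O(\sqrt{V/n})$ (van der Vaart and Wellner, 1996, Sections 2.6 and 2.14).
- **(F5)** The classifiers $\mathbf 1\{f>0\}$ given by networks of width $m$ on $\mathbb R^d$ have VC dimension $V=O(md\log(md))$ (Bartlett et al., 2019). With probability at least $1/2$ over $n$ i.i.d. samples, every such classifier that is consistent with the sample has error $O(V\log n/n)$ (Blumer et al., 1989).

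### A.1 Proof of Proposition 2.2

Let $v$ witness the margin, set $h=\gamma/4$, and define
$$\phi_x(w)=\frac{\sigma(\langle w+hv(w),x\rangle)-\sigma(\langle w,x\rangle)}{h}.$$
This number lies between $0$ and $\langle v(w),x\rangle$. It equals $\langle v(w),x\rangle\mathbf 1\{\langle w,x\rangle>0\}$ unless $|\langle w,x\rangle|\le h$, which has probability at most $h$. Hence $y\,\mathbb E_w\phi_x(w)\ge3\gamma/4$ almost surely.

Draw standard Gaussian vectors $w_1,\dots,w_N$, and let $f(x)=\frac1N\sum_j\phi_x(w_j)$. This is a network of width $2N$. We claim that, with probability at least $3/4$,
$$P\big(yf(x)<\gamma/2\big)\le\varepsilon\tag{2}$$
in each of two cases.

First suppose $N\ge32\gamma^{-2}\log(4/\varepsilon)$. By Hoeffding's inequality, the left side of (2) has expectation at most $\varepsilon/4$, and the claim follows.

Next suppose $N\ge Cd/\gamma^2$. For fixed $(w,t)$, whether $\phi_x(w)>t$ is determined by the signs of five affine functions of $x$. Counting the cells of a hyperplane arrangement shows that $\{\phi_x\}$ has pseudo-dimension $O(d)$. By (F4), for large $C$ we have $\sup_x|f(x)-\mathbb E_w\phi_x(w)|\le\gamma/4$ with probability at least $3/4$.

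With probability at least $1/2$ we also have $\frac1N\sum_j\|w_j\|\le2\sqrt d$. Fix a draw for which this and (2) both hold. Then $\sum_s|a_s|\|w_s\|\le(4\sqrt d+h)/h\le17\sqrt d/\gamma$ and $\mathbb E_P|f|\ge\gamma/4$. ∎

## B Details of the Warm-up

We will repeatedly use the polynomial
$$p(r)=\prod_{j=1}^{\ell}\Big(1+\big(j-\tfrac12\big)\delta-r\Big).$$
It has one root between each pair of consecutive shells, and
$$(-1)^ip(r)\ge(\delta/4)^\ell\qquad\text{whenever }\ |r-1-i\delta|\le\delta/4,\quad 0\le i\le\ell.\tag{3}$$

### B.1 Proof of Lemma 3.1

For $\lambda\in\{2,\dots,\ell+2\}$, let $v_\lambda(w)=w_1e^{-(\lambda-1)w_1^2/2}\,e_1$, where $w_1$ is the first coordinate of $w$. Then $\|v_\lambda(w)\|\le1$.

Write $r=r(u)$, and let $\Phi$ be the standard Gaussian distribution function. Given $w_1$, the event $\langle w,x(u)\rangle>0$ has probability $\Phi(w_1/\sqrt r)$. Integration by parts gives
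$$\sqrt{1+r}\;g_{v_\lambda}(x(u))=\int\frac{t\,e^{-\lambda t^2/2}}{\sqrt{2\pi}}\,\Phi\Big(\frac t{\sqrt r}\Big)\,dt=\frac1{\lambda\sqrt{2\pi(1+\lambda r)}}=:\chi_\lambda(r).$$

Up to nonzero row and column factors, the matrix of derivatives $\chi_\lambda^{(j)}(1)$, $0\le j\le\ell$, is the Vandermonde matrix of the distinct numbers $\lambda/(1+\lambda)$. It is therefore invertible. So there are coefficients $\beta_\lambda$ such that $\chi=\sum_\lambda\beta_\lambda\chi_\lambda$ has $p$ as its Taylor polynomial of order $\ell$ at $r=1$. For $\delta\le1$ they satisfy $\sum_\lambda|\beta_\lambda|\le C_\ell$, where $C_\ell\ge1$ depends only on $\ell$.

By Taylor's theorem, $|\chi-p|=O_\ell(\delta^{\ell+1})$ on the shells. For small $\delta$, (3) then gives $(-1)^i\chi\ge\frac12(\delta/4)^\ell$ on $U_i$, and also $\sqrt{1+r}\le2$. The map $v=\sum_\lambda\beta_\lambda v_\lambda/C_\ell$ witnesses the margin $(\delta/4)^\ell/(4C_\ell)$. ∎

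### B.2 Proof of Theorem 3.2

Take $\ell=1$ and $\delta=\gamma/c_1$. For small $\gamma_0$, the distribution $P_{1,\delta}$ has NTK margin $\gamma$.

We first drop the conditioning on the shells, so that the two classes are $\mathcal N(0,I_D)$ and $\mathcal N(0,(1+\delta)I_D)$. By (1), the sign of $f(x(u))$ depends only on the projection of $u$ onto the span of the $w_s'$. Let $j\le m$ be the dimension of this span, and let $\pi_0,\pi_1$ be the projected densities. The error of the classifier $\mathbf 1\{f>0\}$ is at least
$$\frac12\int\min\{\pi_0,\pi_1\}\ \ge\ \frac14\Big(\int\sqrt{\pi_0\pi_1}\Big)^2=\frac14\Big(1-\frac{\delta^2}{(2+\delta)^2}\Big)^{j/2}\ \ge\ \frac14e^{-m\delta^2/4}.$$
By (F1) with $t=\delta/8$, conditioning changes each class by at most $2e^{-D\delta^2/512}$ in total variation. Under $P_{1,\delta}$, this classifier, and hence also $f$, has error at least
$$\tfrac14e^{-m\delta^2/4}-2e^{-D\delta^2/512}.\tag{4}$$

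*Part (a).* Take $D=\lceil512\,\delta^{-2}\log(2/\varepsilon)\rceil$. If the error is at most $\varepsilon$, then (4) gives
$$m\ge4\delta^{-2}\log\frac1{8\varepsilon}\ge2\delta^{-2}\log\frac1\varepsilon.$$

*Part (b).* Take $D=\lceil512\,\delta^{-2}\log n\rceil$ and $m=\lfloor\frac25\delta^{-2}\log n\rfloor$. By (4), every classifier of width $m$ has error at least $\frac14n^{-1/10}-2/n$.

Since $\delta\ge\gamma\ge n^{-1/5}$, the VC dimension in (F5) is $O(n^{4/5}\log^3n)$. So there is a sample of size $n$, with NTK margin $\gamma$, on which every consistent classifier has error $O(n^{-1/5}\log^4n)$. For small $\gamma_0$, the sample size $n\ge\gamma_0^{-5}$ is large enough that the two error bounds are incompatible. Hence no network of width $m$ fits this sample.

In both parts, padding with zeros extends the result to all $d\ge D+1$. ∎

## C Details of the Main Result

### C.1 Proof of Theorem 4.1

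Set $\ell=\max\{2,\lceil8A\rceil\}$, $D=\lfloor k/3\rfloor$ and $\delta=(\gamma/c_\ell)^{1/\ell}$. Choose $\gamma_0$ so small that $\delta\le\min\{\delta_\ell,1/(8\ell)\}$ and $k\ge\gamma_0^{-1/A}\ge100$. Then
$$D+1\le d,\qquad \varepsilon\le e^{-3D},\qquad \delta\ge\gamma^{1/\ell}\ge k^{-1/8}\ge D^{-1/4}.$$
We use the distribution $P_{\ell,\delta}$, padded with zeros. It has NTK margin $\gamma$ by Lemma 3.1.

Let $f$ have error at most $\varepsilon$, and rescale it so that $\sum_s|a_s|\|w_s\|=1$. The right side of (1) is then an $(m,\ell)$-ridge sum $F$, with $q=0$ and $b_s=|a_s|\|w_s\|$. It has the same sign as $f(x(u))$, and $\mathbb E|F|\ge1/\kappa(f)$. Proposition 4.2 with $\mu=1/\kappa(f)$ gives the claim, after enlarging $C$ to absorb constant factors. ∎

### C.2 Proof of Proposition 4.2

Given the directions $\theta_1,\dots,\theta_m$, define the norm
$$\|c\|_*=\max\Big\{\|c\|/\sqrt D,\ \max_s|\langle\theta_s,c\rangle|\Big\}.$$
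Its unit ball contains long vectors, yet a shift by any of them changes the argument of each ridge function by at most one. For a multilinear form $B$ and a subspace $E$, let $\|B|_E\|_F$ be the Frobenius norm of the restriction of $B$ to $E$.

We need three lemmas, which are proved in Appendix C.3. The first turns bounds on values into bounds on derivatives.

**Lemma C.1.** *Let $\phi$ be holomorphic near the disc $|\zeta|\le3$ and real on $[-1,1]$. Suppose $|\phi|\le M$ on $[-1,1]$ and $|\phi|\le e^KM$ on the disc, where $K\ge1$. Then $|\phi^{(j)}|\le C_jK^{2j}M$ on $[-1,1]$, where $C_j$ depends only on $j$.*

The second lemma is the source of the factor $D$.

**Lemma C.2.** *Let $B$ be a symmetric $j$-linear form on $\mathbb R^D$, with $j\ge2$ and $|B(c_1,\dots,c_j)|\le\beta\prod_a\|c_a\|_*$. For every subspace $E_0$ and every integer $1\le t\le\dim E_0$, there is a subspace $E\subseteq E_0$ of codimension at most $t$ in $E_0$ such that*
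$$\|B|_E\|_F\le\frac{e^j\big(j+\log(m+1)\big)^{j-1}\beta}{\sqrt t}.$$
*Moreover, a standard Gaussian vector $X$ in any subspace satisfies $\mathbb E\|X\|_*^j\le e^j(j+\log(m+1))^{j/2}$.*

The third lemma is a stable form of the rank obstruction.

**Lemma C.3.** *Let $E$ be a subspace of dimension $N$, and let $m\le N^\ell/(2\,\ell!)$. Suppose that a symmetric $2\ell$-linear form $T$ on $E$ satisfies*
$$\sum_{s=1}^m\alpha_s\langle\theta_s,c\rangle^{2\ell}=\lambda\|c\|^{2\ell}+T(c,\dots,c)\qquad\text{for all }c\in E.$$
*Then, for a standard Gaussian vector $X$ in $E$,*
$$|\lambda|N^\ell\le2\,\big|\mathbb E\,T(X,\dots,X)\big|+2\,(2\ell-1)!!\,\sqrt m\,\|T\|_F.$$

*Proof of Proposition 4.2.* Let $L=\log(D/\mu)$. The assumptions give $D\ge(8\ell)^4$, so $L\ge11$. We write $C_\ell$ for constants that depend only on $\ell$, and $a\lesssim b$ if $a\le L^{C_\ell}b$. The goal is to show $D\delta^{-2\ell}\lesssim m$.

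**Step 0: Reductions.** We first show that $m\ge D/2$. Suppose not. Write $u=u'+u''$, where $u'$ lies in a subspace of dimension $\lfloor D/2\rfloor$ that contains all the $\theta_s$, and $u''$ is orthogonal to it. Then $F(u)=F_0(u')+q(r(u))$ for some function $F_0$. For fixed $u'$, this is a polynomial of degree less than $\ell$ in $r(u)$.

Draw independent points $u_i\in U_i$ from the $\ell+1$ components of $Q_{\ell,\delta}$, and put $r_i=r(u_i)$. Let $\nu$ be the law of the projection $u'$ of a uniform point on the sphere $r(u)=15/16$. The projection of the uniform law on the sphere $r(u)=\rho$ has density proportional to
$$\rho^{1-D/2}\big(\rho-r(u')\big)_+^{\lceil D/2\rceil/2-1},$$
with a constant independent of $\rho$.

We use this formula on the spheres $r_i$. Fix $j$, and let $\Omega_j$ be the event $r(u_j')\le3/4$. By (F1), it has probability $1-O(e^{-\Omega(D)})$. On $\Omega_j$, the projected density for the sphere $r_j$ is at most $e^{D}$ times that for any sphere $r_i$, since all the $r_i$ lie in $[15/16,5/4]$. The error assumption therefore shows that, outside an event of probability $O_\ell(e^{-\Omega(D)})$,
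$$(-1)^i\big(F_0(u_j')+q(r_i)\big)\ge0\qquad\text{for all }i=0,\dots,\ell.$$
A polynomial of degree less than $\ell$ has vanishing $\ell$-th divided difference. The coefficients of this divided difference alternate in sign, so all these values are zero. In particular, $F(u_j)=0$ outside that event.

Since $|F|\le C_\ell\sqrt D$ on the shells, we get $\mu\le C_\ell\sqrt D\,e^{-\Omega(D)}$, and hence $D\lesssim1$. In this case $D\delta^{-2\ell}\le D^{1+\ell/2}\lesssim1$, and the claim follows from $m\ge1$. (If $m=0$, then $F=q(r)$. It has the correct weak sign at some point of every shell, so $q=0$ by the same divided difference, contradicting $\mu>0$.)

We may thus assume $m\ge D/2$. Let $C_0$ be a large constant depending only on $\ell$, to be fixed below. If $\delta>L^{-C_0}$, the claim already follows from $m\ge D/2$. If $m>(D/2)^\ell/(2\,\ell!)$, it follows from $D\delta^{-2\ell}\le D^{1+\ell/2}\le D^\ell$. From now on we assume
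$$\delta\le L^{-C_0},\qquad m\le\frac{(D/2)^\ell}{2\,\ell!}.\tag{5}$$
In particular, $\log(m+1)\lesssim1$ and $D\delta^2\ge\delta^{-2}\ge L^{2C_0}$. None of the constants $C_\ell$ below depends on $C_0$.

**Step 1: Smoothing.** Define
$$H(c,\tau)=\mathbb E\,F(c+\sqrt\tau\,Y),\qquad G(c,\rho)=H\big(c,\rho-r(c)\big).$$
Then
$$H(c,\tau)=\sum_{s=1}^m\psi_s(\langle\theta_s,c\rangle,\tau)+\tilde q(r(c),\tau),\qquad \psi_s(\zeta,\tau)=\int h_s(t)\,\frac{e^{-(t-\zeta)^2/2\tau}}{\sqrt{2\pi\tau}}\,dt.\tag{6}$$
Here $\tilde q$ is a polynomial of total degree less than $\ell$, with coefficients bounded by $C_\ell$. Indeed, $r(c+\sqrt\tau Y)$ has the same law as
$$r(c)+2\sqrt{\tau\,r(c)/D}\;Y_1+\tau\,r(Y),\tag{7}$$
and terms that are odd in $Y_1$ have mean zero.

We record two properties of $G$.

*Analyticity.* Let $\|c_0\|_*\le1/4$ and $\|c\|_*\le1/12$. Then
$$(t,\rho)\mapsto G(c_0+tc,\rho)\ \text{ is holomorphic and bounded by }C_\ell\text{ on }\ |t|\le3,\ |\rho-1|\le\tfrac14.\tag{8}$$
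On this domain, $|\langle\theta_s,c_0+tc\rangle|\le1/2$, and the quadratic polynomial $t\mapsto r(c_0+tc)$ has modulus at most $1/4$. Thus $\tau=\rho-r(c_0+tc)$ satisfies $|\tau-1|\le1/2$. Each $\psi_s$ is holomorphic for $\operatorname{Re}\tau>0$, and is $O(b_s)$ on this compact range. Now (8) follows from (6).

*Signs.* Let $\xi=\mu/(24(4\ell)^\ell)$. For $C_0$ large enough,
$$(-1)^iG(c,1+i\delta)\ge-2\xi\ \text{ for all }i\text{ and all }\|c\|_*\le\tfrac14,\qquad \max_i|G(0,1+i\delta)|\ge\frac\mu2.\tag{9}$$
To prove this, put $\rho=1+i\delta$, $\tau=\rho-r(c)$ and $Z=c+\sqrt\tau Y$. By (7), (F1) and the Gaussian tail bound,
$$\Pr(Z\notin U_i)\le4e^{-\Omega(D\delta^2)}.$$
On $U_i$, the density of $Z$ relative to $\mathcal N(0,\rho I_D)$ is at most $(\rho/\tau)^{D/2}e^{\|u\|^2/2\rho}\le e^{2D}$. The error assumption therefore gives
$$\Pr\big(Z\in U_i,\ (-1)^iF(Z)<0\big)\le(\ell+1)e^{-D}.$$
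We have $\mathbb EF(Z)^2\le C_\ell$, $D\delta^2\ge L^{2C_0}$ and $\mu\ge e^{-L}$. By Cauchy–Schwarz, these two events contribute at most $\xi$ to $\mathbb E|F(Z)|$ when $C_0$ is large. Outside them, $(-1)^iF(Z)=|F(Z)|$. Hence
$$(-1)^iG(c,\rho)\ge\mathbb E|F(Z)|-2\xi,$$
which gives the first part of (9). For $c=0$, some $i$ satisfies $\mathbb E[\,|F(Z)|\mid Z\in U_i]\ge\mu$. Then $\mathbb E|F(Z)|\ge3\mu/4$, which gives the second part.

**Step 2: Choosing a center.** Let $I=[1,1+\ell\delta]$ and
$$M(a)=\max\{|G(c,\rho)|:\ \|c\|_*\le a,\ \rho\in I\}.$$
By (8) and (9), $\mu/2\le M(0)\le M(1/4)\le C_\ell$. Choose an integer $J\ge3$ with $2^J\ge2C_\ell/\mu$ and $J\lesssim1$, and set $\eta=1/(4J)$.

The function $M(\cdot)$ cannot more than double on each of $J$ consecutive intervals of length $\eta$. So some $a\in[0,1/4-\eta]$ satisfies $M(a+\eta)\le2M(a)$. Write $M=M(a)$, and let $(c_0,\rho^*)$ attain this maximum. Then $M\ge\mu/2$ and
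$$|G(c_0+c,\rho)|\le2M\qquad\text{for all }\|c\|_*\le\eta,\ \rho\in I.\tag{10}$$

By (3) and (9), the function $\rho\mapsto G(c_0,\rho)+3\xi(4/\delta)^\ell p(\rho)$ alternates strictly in sign at the points $1+i\delta$. It thus has $\ell$ distinct zeros in $I$. Apply the error formula for polynomial interpolation at these zeros, evaluated at $\rho^*$. Since $|p|\le(\ell\delta)^\ell$ on $I$ and $|p^{(\ell)}|=\ell!$, we obtain a point $\rho_0\in I$ such that $\Lambda=\partial_\rho^\ell G(c_0,\rho_0)/\ell!$ satisfies
$$M-3\xi(4\ell)^\ell\le\big(|\Lambda|+3\xi(4/\delta)^\ell\big)(\ell\delta)^\ell.$$
As $6\xi(4\ell)^\ell=\mu/4\le M/2$, it follows that
$$M\delta^{-\ell}\lesssim|\Lambda|.\tag{11}$$

**Step 3: Bounding the mixed derivatives.** For $0\le i<\ell$, define the symmetric $(2\ell-2i)$-linear form
$$B_i=\frac{\nabla_c^{\,2\ell-2i}\,\partial_\rho^{\,i}\,G(c_0,\rho_0)}{(2\ell-2i)!\;i!}.$$
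Fix $c$ with $\|c\|_*\le\eta$, and let $\phi(t,\rho)=G(c_0+tc,\rho)$.

For real $t\in[-1,1]$, apply Lemma C.1 in the variable $\rho$, after mapping $I$ onto $[-1,1]$. The required disc lies in $|\rho-1|\le2\ell\delta\le1/4$. By (8), (10) and $M\ge\mu/2$, the hypotheses hold with $K\lesssim1$. Hence
$$|\delta^i\partial_\rho^i\phi(t,\rho_0)|\lesssim M\qquad\text{for }t\in[-1,1].$$
By (8) and Cauchy's estimate with radius $1/8$, the same function of $t$ is holomorphic and bounded by $C_\ell$ on $|t|\le3$. A second application of Lemma C.1, now in $t$, gives $|B_i(c,\dots,c)|\lesssim M\delta^{-i}$.

Since $1/\eta\lesssim1$, scaling and polarization yield
$$|B_i(c_1,\dots,c_{2\ell-2i})|\lesssim M\delta^{-i}\prod_a\|c_a\|_*.\tag{12}$$

Starting from $c_0^\perp$, apply Lemma C.2 to $B_0,\dots,B_{\ell-1}$ in turn, each time with $t=\lfloor D/(4\ell)\rfloor$. Further restriction does not increase a Frobenius norm. We obtain a subspace $E\subseteq c_0^\perp$ with $\dim E\ge D/2$ and
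$$\|B_i|_E\|_F\lesssim\frac{M\delta^{-i}}{\sqrt D}\qquad\text{for all }0\le i<\ell.\tag{13}$$

**Step 4: Comparing ranks.** Let $\tau_0=\rho_0-r(c_0)$. For $c\in E$ we have $r(c_0+c)=r(c_0)+r(c)$, and so
$$H(c_0+c,\tau_0)=G\big(c_0+c,\ \rho_0+r(c)\big).$$
Compare the terms of degree $2\ell$ in the Taylor expansions of both sides at $c=0$. By (6), each ridge function contributes a multiple of $\langle\theta_s,c\rangle^{2\ell}$ on the left. The term $\tilde q$ has degree at most $2\ell-2$ in $c$ and contributes nothing. So there are real numbers $\alpha_s$ such that, for all $c\in E$,
$$\sum_{s=1}^m\alpha_s\langle\theta_s,c\rangle^{2\ell}=\frac{\Lambda}{D^\ell}\|c\|^{2\ell}+\sum_{i=0}^{\ell-1}r(c)^i\,B_i(c,\dots,c).$$

The last sum equals $T(c,\dots,c)$, where $T$ is the symmetrization of $\sum_{i<\ell}D^{-i}\,I_E^{\otimes i}\otimes B_i|_E$. Symmetrization does not increase the Frobenius norm, and $\|I_E\|_F\le\sqrt D$. By (13) and $\delta\sqrt D\ge1$,
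$$\|T\|_F\le\sum_{i<\ell}D^{-i/2}\|B_i|_E\|_F\lesssim\frac M{\sqrt D}.$$
Let $X$ be standard Gaussian in $E$. By (12), $r(X)\le\|X\|_*^2$ and the last part of Lemma C.2,
$$|\mathbb E\,T(X,\dots,X)|\lesssim M\delta^{1-\ell}\,\mathbb E\|X\|_*^{2\ell}\lesssim M\delta^{1-\ell}.$$

By (5), Lemma C.3 applies with $\lambda=\Lambda/D^\ell$. Combining it with (11) and dividing by $M$, we get
$$\delta^{-\ell}\le L^{C_1}\Big(\delta^{1-\ell}+\sqrt{m/D}\Big),$$
where $C_1$ depends only on $\ell$. Fix $C_0\ge C_1+1$, large enough for Step 1. By (5), the first term on the right is at most $\delta^{-\ell}/2$. We conclude that $m\ge D\delta^{-2\ell}/(4L^{2C_1})$. ∎

### C.3 Proof of the Lemmas

*Proof of Lemma C.1.* Let $\pi$ be the Taylor polynomial of $\phi$ at $0$ of degree $N=\lceil3K\rceil$. The $i$-th Taylor coefficient has modulus at most $e^KM3^{-i}$. For $|\zeta|\le2$ this gives
$$|\phi(\zeta)-\pi(\zeta)|\le2e^K(2/3)^NM\le2M.$$
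By Cauchy's estimate, $|(\phi-\pi)^{(j)}|\le2\,j!\,M$ on $[-1,1]$. On this interval $|\pi|\le3M$, so (F3) gives $|\pi^{(j)}|\le3N^{2j}M$. ∎

*Proof of Lemma C.2.* Let $z=j+\log(m+1)$. We start with a moment bound. Let $Z$ be a random vector whose coordinates are polynomials of degree at most $a$ in Gaussian variables. Suppose $\mathbb E\langle Z,\theta\rangle^2\le\nu$ for all unit vectors $\theta$.

By (F2), each $\langle Z,\theta_s\rangle$ has $L_z$ norm at most $z^{a/2}\sqrt\nu$. The same bound holds for $\|Z\|/\sqrt D$, by the triangle inequality in $L_{z/2}$ applied to the squared coordinates. Since $\|Z\|_*$ is the maximum of these $m+1$ variables and $(m+1)^{1/z}\le e$,
$$\big(\mathbb E\|Z\|_*^z\big)^{1/z}\le e\,z^{a/2}\sqrt\nu.\tag{14}$$
The case $a=\nu=1$ proves the last claim of the lemma.

For a subspace $E$, put $S(E)=\|B|_E\|_F^2$. Let $X_1,\dots,X_{j-1}$ be independent standard Gaussian vectors in $E$. Define $V\in E$ by $\langle V,c\rangle=B(X_1,\dots,X_{j-1},c)$ for all $c\in E$, and let
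$$\nu(E)=\max_{\theta\in E,\,\|\theta\|=1}\mathbb E\langle V,\theta\rangle^2=\max_{\theta\in E,\,\|\theta\|=1}\big\|B(\cdot,\dots,\cdot,\theta)|_E\big\|_F^2.$$
By Hölder's inequality and (14),
$$S(E)=\mathbb E\|V\|^2=\mathbb E\,B(X_1,\dots,X_{j-1},V)\le\beta\,\mathbb E\Big[\|V\|_*\prod_{a<j}\|X_a\|_*\Big]\le\beta'\sqrt{\nu(E)},$$
where $\beta'=e^jz^{j-1}\beta$.

Let $\theta$ attain $\nu(E)$, and set $E'=E\cap\theta^\perp$. In an orthonormal basis of $E$ that contains $\theta$, passing to $E'$ deletes every entry of $B$ whose last index is $\theta$. Hence
$$S(E')\le S(E)-\nu(E)\le S(E)-S(E)^2/\beta'^2.$$
So either $S(E')=0$, or $1/S(E')\ge1/S(E)+1/\beta'^2$. Starting from $E_0$, after at most $t$ such steps we reach a subspace with $S(E)\le\beta'^2/t$. ∎

*Proof of Lemma C.3.* Let $\mathcal S$ be the space of symmetric tensors of order $\ell$ over $E$. Its dimension is $\binom{N+\ell-1}{\ell}\ge N^\ell/\ell!$. A symmetric tensor $T$ of order $2\ell$ defines a self-adjoint operator $\hat T$ on $\mathcal S$ by $\langle Z,\hat TZ'\rangle=\langle T,Z\otimes Z'\rangle$. We have $\|\hat T\|_F=\|T\|_F$, and Wick's formula gives
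$$\operatorname{tr}\hat T=\frac{\mathbb E\,T(X,\dots,X)}{(2\ell-1)!!}.$$

The symmetric tensor of the polynomial $\|c\|^{2\ell}$ is $R=\mathbb EX^{\otimes2\ell}/(2\ell-1)!!$. For $Z\in\mathcal S$, the component of $\langle Z,X^{\otimes\ell}\rangle$ in the $\ell$-th Wiener chaos has second moment $\ell!\,\|Z\|_F^2$. Thus
$$\langle Z,\hat RZ\rangle=\frac{\mathbb E\langle Z,X^{\otimes\ell}\rangle^2}{(2\ell-1)!!}\ge\frac{\ell!}{(2\ell-1)!!}\,\|Z\|_F^2.$$

By assumption, $\lambda\hat R+\hat T$ has rank at most $m$. Let $\Pi$ be the orthogonal projection onto its range. Taking the trace of $(\mathrm{Id}-\Pi)(\lambda\hat R+\hat T)=0$ gives
$$|\lambda|\operatorname{tr}\big((\mathrm{Id}-\Pi)\hat R\big)\le|\operatorname{tr}\hat T|+|\operatorname{tr}(\Pi\hat T)|\le|\operatorname{tr}\hat T|+\sqrt m\,\|T\|_F.$$
The projection $\mathrm{Id}-\Pi$ has rank at least $N^\ell/(2\,\ell!)$. The left side is therefore at least $|\lambda|N^\ell/(2\,(2\ell-1)!!)$, and the claim follows. ∎

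## D Details of the Extensions

### D.1 Proof of Theorem 5.1

Choose $\ell\ge\max\{2,4A\}$ with $\varphi^{(\ell)}(1)\ne0$. Set $D=d$ and $u=\sqrt d\,x$, so that $r(u)=\|x\|^2$. Constants in this proof depend only on $\varphi$ and $A$.

Let $q$ be the polynomial of degree less than $\ell$ that interpolates $\varphi$ at the roots of $p$. Newton's formula shows that its coefficients are bounded by a constant $C'\ge1$, uniformly for small $\delta$. On the shells,
$$\varphi(r)-q(r)=(-1)^\ell\,\frac{\varphi^{(\ell)}(\zeta)}{\ell!}\,p(r)\qquad\text{for some }\zeta=1+O(\ell\delta).$$
By (3), there are a sign $\varsigma$ and a constant $c\in(0,1]$ such that, for small $\delta$, we have $\varsigma(-1)^i(\varphi-q)\ge c\delta^\ell$ on $U_i$.

Define $\delta$ by $c\delta^\ell=2\varepsilon$. Then $\delta\ge d^{-1/4}$, and $\delta$ is as small as required if $\varepsilon_0$ is small. The function
$$F(u)=\frac{\varsigma}{C'B}\Big(\sum_{s=1}^mh_s\big(\langle\theta_s,u\rangle/\sqrt d\big)-q(r(u))\Big)$$
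is an $(m,\ell)$-ridge sum with $(-1)^iF\ge\mu:=\varepsilon/(C'B)$ on $U_i$. Since $\log(d/\mu)=O(\log(dB))$, Proposition 4.2 gives the claim. ∎

### D.2 Proof of Corollary 5.2

For (a), evaluating at $x=0$ gives $\sum_sa_s\le2$. Each term is a ridge function bounded by $a_s$. Apply Theorem 5.1 with $\varphi(r)=e^{-r/2}$ and $B=2$.

For (b), let $W_s$ be the rows of $W$, and let $Y\sim\mathcal N(0,I_d)$. Then
$$\sqrt{2/\pi}\,\sum_s\|W_s\|=\mathbb E\|WY\|_1\le2\sqrt d.$$
Apply Theorem 5.1 with $\varphi(r)=\sqrt r$, $h_s(t)=\|W_s\|\,|t|$, $B=3\sqrt d$ and accuracy $2\varepsilon$. ∎
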